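# The Price of a Single Encoder in Multi-View Causal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yao et al. (2024) showed that the content shared by every subset of partially overlapping views can be read off one encoder per view by selecting coordinates. This encoder has only as many outputs as the view has latents, and it replaces exponentially many subset-specific encoders. We determine how much of this saving survives when the latents lie on a manifold and the encoders are continuous.

If each of $N$ latents is a number or an angle, and the selected blocks have the least possible dimension, then the worst-case output width lies between $N^{(1/4-o(1))\ln N}$ and $N^{(1/4+o(1))\log_2 N}$. The lower bound comes from a Kraft inequality for embedded tori. On general latent manifolds of dimension $N$, blocks of $L$ coordinates cost width $L\cdot 2^{\Theta(N^2/L)}$ in the worst case. In both settings, $K$ views can force width $(2-\delta)^K$, so almost the entire exponential cost returns. The lower bounds also hold in the original Euclidean model, with independent latents, whenever encoders and readouts are continuous neural networks of any size.

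## 1 Introduction

Different instruments often record overlapping aspects of one system. Multi-view causal representation learning uses this overlap to recover latent variables that no single recording would reveal. For two views, the shared latents, or *content*, can be isolated up to an invertible map (von Kügelgen et al., 2021; Daunhawer et al., 2023). With many partial views, every subset of views has its own content.

Yao et al. (2024) give two ways of recovering these contents. Their Thm. 3.2 trains separate encoders for each subset, so it needs exponentially many. Their Thm. 3.8 trains one encoder per view and obtains each content by *selecting* some of its output coordinates. Such an encoder exists because the latents are real numbers: the inverse of the mixing function lists them one by one.

Many factors of variation, including hue, phase and orientation, are periodic. One might expect each of them to cost at most one extra output. Indeed, one angle needs two continuous coordinates, and $\ell$ angles together need only $\ell+1$. However, the second encoding mixes the angles, and a coordinate that mixes several latents can be selected only for contents that contain all of them. We show that this conflict makes the cost of a single encoder superpolynomial.

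Our contributions are as follows.

1. We prove a Kraft inequality that bounds how few angles the coordinates of an embedded torus can depend on (Thm. 3.1). It gives a worst-case width of $N^{\Theta(\log N)}$ for latents that are numbers or angles (Thm. 3.2).
2. For general latent manifolds, we find the trade-off between width and block size up to the constant in the exponent (Thm. 3.3). Enlarging the blocks by any constant factor still leaves the width exponential.
3. We show that a single encoder can be almost as wide, on the exponential scale, as all the separate encoders placed side by side (Cor. 3.4). The lower bounds tolerate approximate identification and apply to neural networks under the assumptions of Yao et al. (Prop. 3.6).

## 2 Problem Formulation

We follow the model of Yao et al. (2024), except that a latent may be a vector confined to a manifold. Prop. 3.6 returns to their exact assumptions.

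Let $z=(z_i)$ be a finite family of latents, each taking values in a Euclidean space, and let $\mathcal Z$ be the support of their joint law. For an index set $A$, write $z_A=(z_i)_{i\in A}$, and let $\mathcal Z_A$ be the corresponding projection of $\mathcal Z$. The views are
$$x_k=f_k(z_{S_k})\in\mathcal X_k:=f_k(\mathcal Z_{S_k}),\qquad k=0,1,\dots,K .$$
A set $V$ of at least two views has content $C_V=\bigcap_{k\in V}S_k$.

**Assumption 2.1 (General Assumptions).**

(i) $\mathcal Z$ is a compact smooth submanifold of dimension $N$, possibly with corners, and there are at most $N$ latents.

(ii) Each $f_k$ is a continuous injective map from $\mathcal Z_{S_k}$ to a Euclidean space.

**Definition 2.2 (Selector Representation).** A *selector representation* consists of continuous encoders $r_k:\mathcal X_k\to\mathbb R^{w_k}$ and index sets $J_{V,k}\subseteq[w_k]$, one for each $V$ and $k\in V$, such that
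$$r_k(x_k)_{J_{V,k}}=h_{V,k}(z_{C_V})\qquad\text{for all } z\in\mathcal Z,$$
with $h_{V,k}$ injective on $\mathcal Z_{C_V}$.

Its *width* is $w=\max_k w_k$ and its *block size* is $\max|J_{V,k}|$. It is *aligned* if $h_{V,k}$ does not depend on $k$. Its blocks are *minimal* if each $|J_{V,k}|$ is the least number of outputs of any continuous injective map on $\mathcal Z_{C_V}$.

Minimal blocks are as short as the output of the best separate encoder. For real-valued latents they have $|C_V|$ coordinates, which is the number that block-identifiability requires in Yao et al. Their Thm. 3.8 achieves this with $w\le N$.

We use two examples throughout. In both, the latents are $z_0,\dots,z_m$ with $m\ge2$, every view sees $z_0$, and view $0$ sees all latents. The mixing functions are arbitrary.

> **Example 2.3 (Angle Model).** The latent space is $[-1,1]\times(\mathbb S^1)^m$. Thus $z_0$ is a number, $z_1,\dots,z_m$ are points of the unit circle, and $N=m+1$.
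>
> **Example 2.4 (Axis Model).** For a unit vector $u\in\mathbb R^m$ and amplitudes $a_1,\dots,a_m\in[-1,1]$, let
> $$z_0=uu^\top,\qquad z_i=a_iu .$$
> Thus $z_0$ is an unoriented axis, and each $z_i$ is a displacement along it. The latent space is the quotient of $\mathbb S^{m-1}\times[-1,1]^m$ by $(u,a)\mapsto(-u,-a)$, and $N=2m-1$.

Unless stated otherwise, the examples have *leave-one-out views*: $K=m$, and view $k\ge1$ misses only $z_k$. Then $\{0\}\cup A$ is a content of a set of views containing view $0$, for every $A\subsetneq[m]$.

## 3 Width Theory

**High-Level Overview.** We first bound how strongly the coordinates of one block must mix their inputs (Thm. 3.1). Counting how many contents each coordinate can serve then gives the width for angles (Thm. 3.2). Next we allow larger blocks and general manifolds (Thm. 3.3), and we express the cost in terms of the number of views (Cor. 3.4). Finally, we weaken the notion of identification. All proofs are in App. B.

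A map $F$ on a product of unit spheres *separates antipodes* if $F(z)\ne F(z')$ whenever $z'_i=-z_i$ for at least one $i$. Every injective map does so.

**Theorem 3.1 (Kraft Inequality for Products of Spheres).** *Let $d,\ell\ge1$, and let $F=(F_1,\dots,F_n):(\mathbb S^d)^\ell\to\mathbb R^n$ be continuous and separate antipodes. If each $F_j$ depends only on the factors in $B_j\subseteq[\ell]$, then*
$$\sum_{j=1}^n e^{-d|B_j|}\;\le\; n-d\ell .$$

> **Intuition.** Take a smooth embedding of the $\ell$-torus. Coordinates that depend on disjoint sets of angles can be maximized simultaneously. At that point their gradients all vanish, while the Jacobian still has rank $\ell$. So there are at most $n-\ell$ such coordinates. Overlaps can be removed by freezing angles, at a cost of one dimension each. The theorem follows by averaging this constraint over random sets of coordinates of all densities.

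**Discussion.** In particular, every embedding of the $\ell$-torus in $\mathbb R^{\ell+1}$ has a coordinate that depends on at least $\ln(\ell+1)$ angles. This is sharp up to the base of the logarithm: Lemma B.3 gives an embedding with $|B_j|\le\lceil\log_2(\ell+1)\rceil$ and $\sum_j2^{-|B_j|}=1$. Our proof uses the Borsuk–Ulam theorem in place of gradients, so it also covers nonsmooth encoders such as ReLU networks.

**Theorem 3.2 (Width for Angles).**

*(i) In the angle model, let $1\le\ell<m$ and $c\ge1$. If a selector representation uses at most $\ell+c$ coordinates for each content with $\ell$ angles, then*
$$w\ge (m/\ell)^{\ln(1+\ell/c)} .$$
*In particular, minimal blocks force $w\ge m^{(\ln m)/4}$.*

*(ii) Suppose that $\mathcal Z$ is a product of $N$ intervals and circles, one per latent. For any number and pattern of views, there is an aligned selector representation with minimal blocks and*
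$$w\le N^{(1/4+o(1))\log_2N}.$$

*(iii) In the setting of (ii), for every $\varepsilon>0$ there is an aligned selector representation with blocks of size at most $|C_V|+\lceil\varepsilon|C_V|\rceil$ and width $w\le3(2N)^{\lceil\log_2(1+1/\varepsilon)\rceil}$.*

> **Intuition.** A content with $\sqrt m$ angles needs a coordinate that mixes at least $\frac12\ln m$ of them. Such a coordinate is usable for at most a fraction $m^{-(\ln m)/4}$ of the contents of that size. Conversely, the angles can be encoded along a binary tree, so that each output depends only on the angles on one path.

**Discussion.** The width stays superpolynomial even with $c=\ell^{0.99}$ spare coordinates per block. For a small fixed relative excess $\varepsilon$, part (i) with $\ell=\lfloor1/\varepsilon\rfloor-1$ and $c=2$, together with part (iii), gives worst-case width $N^{\Theta(\log(1/\varepsilon))}$.

**What if the blocks may be much larger?** For angles, doubling the block size removes the problem, since one can output a sine and a cosine for each. On general manifolds, no constant factor is enough.

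**Theorem 3.3 (Width versus Block Size).**

*(i) In the axis model with $m$ even, let $L\le m^2/8$. Every selector representation with block size at most $L$ has*
$$w\ge L\cdot2^{m^2/(4L)}\ge L\cdot 2^{N^2/(16L)}.$$

*(ii) Under Asm. 2.1, for any views and any $L\ge2N+1$, there is an aligned selector representation with block size at most $L$ and*
$$w\le 2L\cdot2^{6N^2/L}.$$

> **Intuition.** The axis has no continuous choice of orientation, so distinguishing $z_i=u$ from $z_i=-u$ takes $m$ coordinates. A block with $m/2$ displacements can afford this only if its coordinates serve $m^2/(2L)$ displacements each, on average.

**Discussion.** For $2N+1\le L\le N^2/32$, the optimal width of the axis model satisfies $\log_2(w/L)=\Theta(N^2/L)$, and no model has a larger order of growth. Each content on its own has an encoder with $2N+1$ outputs. A single encoder of polynomial width, in contrast, needs blocks of order $N^2/\log N$.

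**How much of the exponential cost returns?** Concatenating the separate encoders gives width at most $(2N+1)2^K$. For suitable patterns of views, the base $2$ cannot be lowered.

**Corollary 3.4 (Width in the Number of Views).** *Fix $\delta\in(0,1)$ and $\lambda\ge3$. For every sufficiently large even $K$, there are views $0,\dots,K$ that force $w\ge(2-\delta)^K$ in each of the following cases:*

*(i) an angle model with $N=2^{O(\sqrt K)}$ and minimal blocks;*

*(ii) an axis model with $N=K^{O(1)}$ and block size at most $\lambda N$.*

*The implied constants depend only on $\delta$ and $\lambda$.*

By Thm. 3.2(ii), the order $\sqrt K$ in case (i) is the smallest possible.

**What if identification is only approximate?** The lower bounds use only the encoder of view $0$, and they need much less than injectivity. In either example, for $V\ni0$, write
$$J_V=J_{V,0},\qquad A_V=C_V\setminus\{0\},\qquad y_V(z)=r_0(f_0(z))_{J_V}.$$
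For $i\in[m]$, let $\rho_i:\mathcal Z\to\mathcal Z$ reset $z_i$ to a default value. The default is $(1,0)$ in the angle model and $0$ in the axis model.

**Definition 3.5 (Coarse Identification).** A continuous encoder $r_0$ and selectors $J_V$ *coarsely identify* the contents if there is an $\eta\ge0$ such that, for all $V\ni0$:

(a) $\|y_V(\rho_iz)-y_V(z)\|_\infty\le\eta$ for all $z\in\mathcal Z$ and all $i\in[m]\setminus A_V$;

(b) $\|y_V(z)-y_V(z')\|_\infty>2m\eta$ whenever $z'_i=-z_i$ is a unit vector for some $i\in A_V$.

A selector representation satisfies these conditions with $\eta=0$. We prove all lower bounds under Defn. 3.5, which lets us transfer them to the original model.

**Proposition 3.6 (Neural Networks in the Euclidean Model).** *Take either example with identity mixing functions. Its views can be generated by a model that satisfies Asm. 2.1 of Yao et al. (2024), has $N$ independent uniform scalar latents, and gives $z$ the support $\mathcal Z$.*

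*In this model, let the encoder $r_0$ and the readouts $\psi_V$ be continuous on their ambient Euclidean spaces. Suppose that for every $V\ni0$, almost surely:*

- *the selected blocks of all views in $V$ agree;*
- *$\psi_V(y_V)$ predicts each vector $z_i$, $i\in A_V$, to within distance $1/2$.*

*Then Defn. 3.5 holds, and so do the lower bounds of Thm. 3.2, Thm. 3.3 and Cor. 3.4.*

This is consistent with Thm. 3.8 of Yao et al. The inverse mixing function is smooth on the set of observed values, but it has no continuous extension to the closure of that set. The proposition measures the cost of avoiding this discontinuity.

## 4 Related Work and Special Cases

Table 1 compares our bounds with the Euclidean case.

**Table 1.** Worst-case width of a single encoder.

| Latent space | Blocks | Width | Source |
|---|---|---|---|
| Intervals | minimal | $N$ | Yao et al. (2024) |
| Intervals and circles | minimal | $N^{\Theta(\log N)}$ | Thm. 3.2 |
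| Intervals and circles | small fixed relative excess $\varepsilon$ | $N^{\Theta(\log(1/\varepsilon))}$ | Thm. 3.2 |
| Compact manifold | size $L$, with $2N<L\le N^2/32$ | $L\cdot2^{\Theta(N^2/L)}$ | Thm. 3.3 |

**Multi-View Identifiability.** With two views there is only one content, so our question does not arise (von Kügelgen et al., 2021; Daunhawer et al., 2023). Yao et al. (2025) extend the selector approach to general invariances of Euclidean latents. Benhamza et al. (2026) identify the blocks shared by subsets of modalities, and refine them to individual components under sparsity assumptions. We know of no earlier superlinear lower bound on the width of an encoder with selectors.

**Topological Obstructions.** It is well known that nontrivial topology obstructs continuous encoders (de Haan and Falorsi, 2018; Zhou et al., 2019; Batson et al., 2021; Esmaeili et al., 2023). It also obstructs disentanglement (Caselles-Dupré et al., 2019; Bouchacourt et al., 2021). Dimension bounds obtained by embedding one manifold, or each factor of a product separately, are at most linear in $N$ by Whitney's theorem. Our bounds are larger because many embeddings must draw their coordinates from one list. Frick and Harrison (2021) use equivariant topology to study a different embedding condition that respects a product structure.

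**Combinatorial Techniques.** The averaging over densities in Thm. 3.1 is inspired by lower bounds for depth-two superconcentrators (Pippenger, 1982; Alon and Pudlák, 1994). Treating coordinates as stored aggregates and selectors as queries parallels range searching over semigroups (Fredman, 1981).

The upper bounds use four classical tools: iterated hypersurfaces of revolution, matchings in random bipartite graphs (Erdős and Rényi, 1964), Whitney's projection argument, and tabulation over small groups (Arlazarov et al., 1970).

## 5 Discussion and Conclusion

A narrow encoder with selectors suffices when the latents have global continuous coordinates. Without such coordinates, each content can remain easy to encode while a common encoder must be quasi-polynomially or exponentially wide. The lower bounds hold for every training objective and every network size. The upper bounds show that encoders exist, and say nothing about whether contrastive training finds them.

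The lower bounds require identification over the whole support. If failure on a set of small positive probability is acceptable, one can smooth the discontinuity of the Euclidean encoder in our examples and keep width $N$; compare Kvalheim and Sontag (2024). The bounds also concern coordinate selection. A general head for each subset, acting on the entire representation, avoids them by playing the role of a separate encoder.

We leave open whether $e$ can be replaced by $2$ in Thm. 3.1 for $d=1$. If so, the worst-case width for angles would be $N^{(1/4+o(1))\log_2N}$.

# Appendix

## A Notation and Terminology

| Symbol | Meaning |
|---|---|
| $N$ | Dimension of the latent space |
| $0,\dots,K$ | Indices of the views |
| $m$ | Number of angles or displacements in the examples |
| $C_V$, $A_V$ | Content of $V$, with and without the index $0$ |
| $J_V$ | Coordinates of $r_0$ selected for $V$ |
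| $B_j$ | Latents, other than $z_0$, on which coordinate $j$ may depend |
| $w$, $L$ | Width, and upper bound on the block size |

## B Proofs

We use the Borsuk–Ulam theorem in the following form (Matoušek, 2003): if $n<D$, then every continuous odd map $\mathbb S^{D-1}\to\mathbb R^n$ has a zero. By radial projection, the sphere may be replaced by the boundary of any centrally symmetric convex body in $\mathbb R^D$.

### B.1 Proof for Thm. 3.1

The proof has two steps:

1. Lemma B.1 gives one inequality for each set of coordinates.
2. We integrate these inequalities over a one-parameter family of random sets.

**Lemma B.1 (Shared Factors).** *Let $F$ be as in Thm. 3.1. For $J\subseteq[n]$, let $\sigma(J)$ be the number of factors $i$ that lie in $B_j$ for at least two indices $j\in J$. Then*
$$|J|-(n-d\ell)\le d\,\sigma(J).$$

*Proof.* Freeze these $\sigma(J)$ factors at arbitrary values, and let $I$ index the remaining ones. Put $D=d|I|+|J|$. The claim is that $n\ge D$, so suppose for a contradiction that $n<D$.

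The sets $B_j\cap I$, $j\in J$, are pairwise disjoint. Hence some point $z^*\in(\mathbb S^d)^I$ maximizes all $F_j$, $j\in J$, simultaneously. Compose $F$ with the exponential map at $z_i^*$ in each factor to obtain $G:(\mathbb R^d)^I\to\mathbb R^n$. For $j\in J$, the value $G_j(\xi)$ is maximal whenever $\xi_i=0$ for all $i\in B_j\cap I$.

Consider the centrally symmetric convex body
$$P=\{(v,\tau)\in(\mathbb R^d)^I\times\mathbb R^J:\ \|v_i\|\le\pi/2,\ |\tau_j|\le1\}\subset\mathbb R^D.$$
For $i\in I$, let $t_i=\tau_j$ if $i\in B_j$ for some $j\in J$, which is then unique, and let $t_i=0$ otherwise. Define
$$\xi_i^\pm=(t_i\pm1)v_i,\qquad \Delta(v,\tau)=G(\xi^+)-G(\xi^-).$$
Negating $(v,\tau)$ exchanges $\xi^+$ and $\xi^-$, so $\Delta$ is odd. If $\tau_j=1$, then $\xi^-$ vanishes on $B_j\cap I$, and therefore $\Delta_j\le0$. By oddness, $\Delta_j\ge0$ if $\tau_j=-1$.

Regard $\tau$ as a vector of $\mathbb R^n$ that is zero outside $J$. For each $\epsilon>0$, the odd map $\Delta-\epsilon\tau$ has a zero on $\partial P$ by Borsuk–Ulam. The sign conditions exclude $|\tau_j|=1$ at this zero, so $\|v_i\|=\pi/2$ for some $i$.

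Letting $\epsilon\to0$ and passing to a convergent subsequence gives a point with $\Delta=0$ and $\|v_i\|=\pi/2$ for some $i$. There $\xi_i^+$ and $\xi_i^-$ lie on one line through the origin, at distance $\pi$ from each other. Their exponentials are antipodal, so $F$ does not separate antipodes. This is a contradiction. ∎

*Proof of Thm. 3.1.* Put $\omega_j=e^{-d|B_j|}\le1$ and $c=n-d\ell$. For $t\ge1$, form $J$ by including each $j$ independently with probability $p_j(t)=\min(1,t\omega_j)$. Let $X_i(t)$ count the indices $j\in J$ with $i\in B_j$. Taking expectations in Lemma B.1 gives
$$\sum_jp_j(t)-c\le d\sum_{i=1}^\ell\Pr[X_i(t)\ge2].\tag{B.1}$$

We integrate both sides against $dt/t^2$ over $[1,\infty)$. Since $\int_1^\infty p_j(t)t^{-2}dt=\omega_j\ln(1/\omega_j)+\omega_j$, the left side becomes
$$d\sum_j\omega_j|B_j|+\sum_j\omega_j-c.\tag{B.2}$$

For the right side, fix $i$ and let
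$$Q(t)=\Pr[X_i(t)\ge1]=1-\prod_{j:\,i\in B_j}(1-p_j(t)).$$
This function is continuous and piecewise smooth. Since $tp_j'(t)\le p_j(t)$ wherever the derivative exists, the product rule gives $tQ'(t)\le\Pr[X_i(t)=1]$. Hence
$$\frac{\Pr[X_i(t)\ge2]}{t^2}\le\frac{Q(t)-tQ'(t)}{t^2}=-\Big(\frac{Q(t)}t\Big)'.$$
The integral of this expression is $Q(1)\le\sum_{j:\,i\in B_j}\omega_j$. Summing over $i$, the right side of (B.1) integrates to at most $d\sum_j\omega_j|B_j|$. Comparison with (B.2) gives $\sum_j\omega_j\le c$. ∎

### B.2 From Selectors to Supports

The next lemma applies to both examples, with any pattern of views.

**Lemma B.2 (Supports).** *Assume Defn. 3.5. Let $\mathcal V$ be a family of sets of views, each containing view $0$. For each coordinate $j$ selected by some $V\in\mathcal V$, put*
$$B_j=\bigcap\{A_V:\ V\in\mathcal V,\ j\in J_V\}.$$
*There are continuous functions $F_j$ on $\mathcal Z$, with $F_j$ depending only on $z_0$ and $z_{B_j}$, that have the following property. For each $V\in\mathcal V$, the map $(F_j)_{j\in J_V}$ takes different values at $z$ and $z'$ whenever $z_i'=-z_i$ is a unit vector for some $i\in A_V$.*

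*Proof.* Let $R_j$ be coordinate $j$ of $r_0\circ f_0$. Define $F_j(z)$ by applying all resets $\rho_i$ with $i\in[m]\setminus B_j$ to $z$, and then evaluating $R_j$. This function is continuous and depends only on $z_0$ and $z_{B_j}$.

Every reset index $i$ lies outside $A_V$ for some $V$ that selects $j$. By condition (a), each reset therefore changes $R_j$ by at most $\eta$. So $|F_j-R_j|\le m\eta$ everywhere, and the claim follows from condition (b). ∎

For the upper bounds, we construct a *dictionary*: an ordered list of polynomials in $z$ such that, for every content $C$, some members depend only on $z_C$ and are jointly injective on $\mathcal Z_C$. The encoder $r_k$ applies $f_k^{-1}$, which is continuous by compactness, and then outputs all members that depend only on $z_{S_k}$. Selecting the same members in every view of $V$ gives an aligned representation. Its width is at most the length of the dictionary.

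### B.3 Proof for Thm. 3.2

*Proof of (i).* Apply Lemma B.2 to the sets $V\ni0$ with $|A_V|=\ell$. Fix one of them and put $n=|J_V|\le\ell+c$. With $z_0$ held fixed, $(F_j)_{j\in J_V}$ is a map on the $\ell$-torus that separates antipodes. By Thm. 3.1, some $j\in J_V$ has
$$e^{-|B_j|}\le\frac{n-\ell}n\le\frac c{\ell+c}.$$
Thus every $\ell$-subset of $[m]$ contains some $B_j$ with $|B_j|\ge s:=\ln(1+\ell/c)$.

A fixed set of at least $s$ elements lies in at most a fraction $(\ell/m)^s$ of the $\ell$-subsets. Hence $w\ge(m/\ell)^s$.

Minimal blocks have $c=1$, as shown after Lemma B.3. For $\ell=\lfloor\sqrt m\rfloor$ we then have $m/\ell\ge\sqrt m$ and $s\ge\frac12\ln m$, which gives the last claim. ∎

For the upper bounds, we normalize all intervals to $[-1,1]$ and all circles to $\mathbb S^1$.

**Lemma B.3 (Tree Embedding).** *Given $y_1\in[-1,1]$ and $\zeta_1,\dots,\zeta_\ell\in\mathbb S^1$, define recursively*
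$$(y_{2\nu},y_{2\nu+1})=\frac{2+y_\nu}{3}\,\zeta_\nu\in[-1,1]^2,\qquad\nu=1,\dots,\ell.$$
*The map $(y_1,\zeta_1,\dots,\zeta_\ell)\mapsto(y_{\ell+1},\dots,y_{2\ell+1})$ is polynomial and injective. Each output depends only on $y_1$ and on at most $\lceil\log_2(\ell+1)\rceil$ of the $\zeta_\nu$.*

*Proof.* The norm and direction of $(y_{2\nu},y_{2\nu+1})$ determine $y_\nu$ and $\zeta_\nu$. So all inputs can be recovered, in the order $\nu=\ell,\dots,1$.

The outputs are the leaves of the binary tree in which node $\nu$ has children $2\nu$ and $2\nu+1$. A leaf depends only on $y_1$ and on the $\zeta_\nu$ at its ancestors. It has at most $\lfloor\log_2(2\ell+1)\rfloor=\lceil\log_2(\ell+1)\rceil$ ancestors. ∎

This lemma provides a minimal block for any content $C$ with $\ell$ angles. Assign the angles bijectively to the nodes $1,\dots,\ell$.

- If $C$ contains an interval latent, use it as $y_1$ and output the other interval latents directly. This takes $|C|$ coordinates, which is minimal by invariance of domain.
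- If $C$ consists of $\ell\ge1$ angles only, put $y_1=0$. This takes $\ell+1$ coordinates, which is minimal by Thm. 3.1.

*Proof of (ii).* We keep the dictionary small by restricting which angles may be assigned to which nodes. Assume $N\ge3$.

For each $\ell\in[N]$, run $N+2$ independent trials. In one trial, each node $\nu\in[\ell]$ receives a list, which contains each angle of the model independently with probability $p=\min(1,8\ln N/\ell)$. The trial *serves* a set $A$ of $\ell$ angles if $A$ can be assigned bijectively to the nodes so that each node gets an angle from its list.

A trial serves a given $A$ with probability at least $1/2$. This is clear if $p=1$. Otherwise, by Hall's theorem, failure requires a set of nodes and a subset of $A$ whose sizes sum to $\ell+1$ and between which no assignment is allowed. If the smaller size is $a\ge1$, there are at most $2N^{2a}$ such pairs of sets. Each has no allowed assignment with probability at most $e^{-pa\ell/2}=N^{-4a}$. So the failure probability is at most $2/(N^2-1)\le1/2$.

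By a union bound over at most $2^N$ sets, every nonempty set of angles is served by some trial with probability at least $3/4$.

Put all interval latents in the dictionary. For every $\ell$, every trial and every leaf, also add all leaf polynomials that arise from choosing

- $y_1$ as $0$ or as an interval latent, and
- one angle from the list of each ancestor of the leaf.

If all sets are served, this dictionary contains a minimal block for every content. The lists are independent and a leaf has at most $1+\log_2\ell$ ancestors, so the expected length is at most
$$N+(N+2)^4\max_{\ell\in[N]}\Big(\frac{8N\ln N}\ell\Big)^{1+\log_2\ell}.$$
Since $\log_2\ell\cdot\log_2(N/\ell)\le\frac14(\log_2N)^2$, this is at most $N^{\frac14\log_2N+O(\log\log N)}$. By Markov's inequality, the length is at most twice its expectation with probability at least $1/2$. Some outcome therefore has both properties. ∎

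*Proof of (iii).* Let $h=\lceil\log_2(1+1/\varepsilon)\rceil$, so that $2^h-1\ge1/\varepsilon$. Split the angles of $C$ into at most $\lceil\varepsilon|C|\rceil$ groups of size at most $2^h-1$. Apply Lemma B.3 with $y_1=0$ to each group, and output the interval latents directly. Each group costs one extra coordinate.

A leaf polynomial is specified by a sequence of at most $h$ pairs, each consisting of an angle and a choice of child. Hence a dictionary of length $N+\sum_{t=1}^h(2N)^t\le3(2N)^h$ suffices. ∎

**Remark on simply connected latents.** Replace the circles in the angle model by copies of $\mathbb S^2$. Iterating the map $(y,\zeta)\mapsto(2+y)\zeta/3$ embeds $[-1,1]\times(\mathbb S^2)^\ell$ in $\mathbb R^{2\ell+1}$. The proof of (i), with $d=2$, then gives $w\ge m^{(\ln m)/8}$ for minimal blocks. So simple connectivity does not remove the obstruction.

### B.4 Proof for Thm. 3.3

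**Lemma B.4 (Cost of a Displacement).** *In the axis model, the supports of Lemma B.2 satisfy, for every $V\in\mathcal V$,*
$$\sum_{j\in J_V}|B_j|\ge m\,|A_V| .$$

*Proof.* Fix $i\in A_V$. For $u\in\mathbb S^{m-1}$, let $z(u)$ have $z_0=uu^\top$, $z_i=u$, and all other displacements zero. The points $z(u)$ and $z(-u)$ differ only in $z_i$, so they agree under every $F_j$ with $i\notin B_j$. By Lemma B.2, the odd map
$$u\mapsto\big(F_j(z(u))-F_j(z(-u))\big)_{j\in J_V:\ i\in B_j}$$
has no zero. By Borsuk–Ulam, it has at least $m$ coordinates. Summing over $i\in A_V$ proves the claim. ∎

*Proof of (i).* Apply Lemma B.2 to the sets $V\ni0$ with $|A_V|=m/2$, and put $b=m^2/(4L)\ge2$. For each such $V$, Lemma B.4 gives
$$\frac{m^2}2\le\sum_{j\in J_V}|B_j|\le bL+\sum_{j:\ |B_j|>b,\ B_j\subseteq A_V}|B_j|.$$
For a uniformly random such $V$, we have $\Pr[B_j\subseteq A_V]\le2^{-|B_j|}$. The function $t2^{-t}$ is decreasing for $t\ge2$. Averaging over $V$ therefore yields
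$$bL=\frac{m^2}4\le w\,b\,2^{-b},$$
so $w\ge L2^b$. The second inequality in (i) follows from $m\ge N/2$. ∎

*Proof of (ii).* We first show that every $\mathcal Z_B$ admits an injective linear map $P_B$ with at most $2N+1$ outputs. The set
$$\{t(z_B-z'_B):\ t\in\mathbb R,\ z,z'\in\mathcal Z\}$$
is a smooth image of a manifold of dimension $2N+1$. If the ambient dimension exceeds $2N+1$, this set has measure zero. Projection along a vector outside it is then injective on $\mathcal Z_B$. Repeating the argument with the projected set gives $P_B$.

Let $g=\lfloor L/(2N+1)\rfloor\ge L/(6N)$. Partition the latents into at most $g$ groups, each of size at most $\lceil N/g\rceil\le1+6N^2/L$. For every subset $B$ of every group, put the coordinates of $P_Bz_B$ in the dictionary. Its length is at most
$$(2N+1)\,g\,2^{\lceil N/g\rceil}\le2L\cdot2^{6N^2/L}.$$
For a content $C$, select $P_{C\cap G}\,z_{C\cap G}$ for each group $G$. These at most $L$ coordinates depend only on $z_C$ and determine it. ∎

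### B.5 Proof for Cor. 3.4

We describe the views by a set $T_i\subseteq[K]$ for each $i\in[m]$, which lists the views that miss $z_i$. For $U\subseteq[K]$, put
$$A(U)=\{i\in[m]:T_i\subseteq U\}.$$
For $|U|=K/2$, the set of views $V_U=\{0\}\cup([K]\setminus U)$ has $A_{V_U}=A(U)$. Apply Lemma B.2 to these sets. Let $U_j$ be the intersection of all such $U$ for which $V_U$ selects $j$. Then $B_j=A(U_j)$.

Choose $\gamma\in(0,1)$ with $2^{1-H(\gamma/2)}>2-\delta$, where $H$ is the binary entropy. In both cases we will establish the following:
$$\text{every } V_U \text{ selects some } j \text{ with } |U_j|\ge(1-\gamma)K/2.\tag{B.3}$$
Such a $U_j$ lies in at most $\sum_{t\le\gamma K/2}\binom Kt\le2^{H(\gamma/2)K}$ sets of size $K/2$. For large $K$, (B.3) therefore implies
$$w\ge\binom K{K/2}2^{-H(\gamma/2)K}\ge(2-\delta)^K.$$

*Case (i).* Put
$$s=\lceil\sqrt K\rceil,\qquad q=\lceil3s/\gamma\rceil,\qquad m=\lceil2^{q+1}e^s\rceil=2^{O(\sqrt K)}.$$
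Independently for each $i$, let $T_i$ be the set of values of $q$ independent uniform draws from $[K]$. Then $|A(U)|$ is binomial with mean $m(|U|/K)^q$.

- If $|U|=K/2$, the mean is at least $2e^s$. The Chernoff bound gives $\Pr[|A(U)|<e^s]\le\exp(-e^s/4)$.
- If $|U|\le(1-\gamma)K/2$, the mean $\mu$ is at most $3e^{s-\gamma q}\le e^{-s}$, for $s\ge2$. Hence $\Pr[|A(U)|\ge s]\le\mu^s\le e^{-K}$.

For large $K$, a union bound over the $2^K$ sets $U$ gives a choice of the $T_i$ for which none of these events occurs.

Now let $|U|=K/2$. The minimal block for $V_U$ has $|A(U)|+1$ coordinates. By Thm. 3.1, one of them has $|A(U_j)|=|B_j|\ge\ln(|A(U)|+1)\ge s$. This forces $|U_j|>(1-\gamma)K/2$, which proves (B.3).

*Case (ii).* Put $q=\lceil\ln(2\lambda)/\gamma\rceil$ and assume $K\ge2q$. Let the $T_i$ range over all $q$-subsets of $[K]$, so that $m=\binom Kq=K^{O(1)}$.

The block size is at most $2\lambda m$. By Lemma B.4, each $V_U$ selects some $j$ with $|B_j|\ge|A(U)|/(2\lambda)$. Therefore
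$$\Big(\frac{|U_j|}{|U|}\Big)^q\ge\binom{|U_j|}q\Big/\binom{|U|}q\ge\frac1{2\lambda}.$$
So $|U_j|/|U|\ge e^{-\gamma}\ge1-\gamma$, which proves (B.3). ∎

### B.6 Proof for Prop. 3.6

*The Euclidean models.* For the angle model, take independent uniform latents $z_0\in(-1,1)$ and $\theta_1,\dots,\theta_m\in(-\pi,\pi)$, and set $z_i=(\cos\theta_i,\sin\theta_i)$.

For the axis model, take independent uniform latents $t_1,\dots,t_{m-1}\in(-\pi/2,\pi/2)$ and $a_1,\dots,a_m\in(-1,1)$. Let $u$ be the unit vector in the direction $(\tan t_1,\dots,\tan t_{m-1},1)$, and set $z_0=uu^\top$ and $z_i=a_iu$. Since $u_m>0$, both $u$ and $a_i=\langle z_i,u\rangle$ can be recovered smoothly.

In each case the latent space is an open box with a smooth positive density. Each view is a smooth embedding of the scalar latents that it involves. So the assumptions of Yao et al. hold. Moreover, the image of the box is dense in $\mathcal Z$.

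*Condition (a).* Let $i\in[m]\setminus A_V$. Some view $k\in V$ misses $z_i$, and $y_V$ agrees almost surely with a function of $x_k$. That function does not involve the scalar $\theta_i$, respectively $a_i$. By Fubini's theorem and continuity, $y_V$ does not depend on this scalar anywhere on the box.

Setting the scalar to $0$ is the reset $\rho_i$. Hence $y_V=y_V\circ\rho_i$ on a dense subset of $\mathcal Z$, and by continuity on all of $\mathcal Z$.

*Condition (b).* The prediction error of $\psi_V(y_V)$ is continuous on $\mathcal Z$ and at most $1/2$ on a dense set. It is therefore at most $1/2$ everywhere. If $y_V(z)=y_V(z')$, it follows that $\|z_i-z_i'\|\le1$ for all $i\in A_V$, so $z_i$ and $z'_i$ are not opposite unit vectors.

Thus Defn. 3.5 holds with $\eta=0$. ∎
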